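\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assume}{Assumption}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cV}{\mathcal V}
\newcommand{\HT}{\mathrm H}
\newcommand{\TT}{\mathrm T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Sharp Convergence Rates of a Generalized Krylov Subspace Method for MRI Reconstruction with Gradient-Driven Denoisers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized Krylov subspace method (GKSM) of Hong, Villa, and Fessler minimizes a least-squares term plus a smooth nonconvex regularizer. Each iteration applies the forward model, its adjoint, and a denoiser once. However, its convergence to critical points and its rates were established only after the subspace is replaced by the whole image space. We remove this replacement and determine the worst-case rate of the method. Let $\kappa$ be the ratio between the smoothness constants of the two terms, and let $\Delta$ be the initial cost gap. For unconstrained problems and the standard stepsize, the best proximal stationarity gap in $T$ iterations is of order $\Delta\min\{1,\kappa^{2/3}/T\}$, with matching upper and lower bounds. We obtain the sharp order for every smaller stepsize as well. One of these stepsizes improves $\kappa^{2/3}$ to $\kappa^{1/2}$, which matches the first-order lower bound. With a convex constraint the original method can stall, and we give an enrichment rule that restores the upper bounds and permits arbitrary restarts. Under the Kurdyka--{\L}ojasiewicz inequality, the whole sequence converges, and the cost values converge at correspondingly accelerated rates.
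\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{econstructing} a magnetic resonance (MR) image from undersampled k-space data requires a prior. With a gradient-driven denoiser \cite{cohen,hurault}, the prior is a learned energy $f$, and the image is obtained from
\begin{equation}\label{eq:P}
\min_{x\in\cC}\;F(x)\triangleq h(x)+f(x),\qquad h(x)=\tfrac12\|Ax-y\|^2 .
\end{equation}
Here $A$ is the forward model, $y$ is the data, and $\cC\subseteq\CC^N$ is nonempty, closed, and convex. The function $f$ may be nonconvex, and its gradient is $L$-Lipschitz. Throughout, we fix $\Lambda\ge\max\{\|A\|^2,L\}$ and write $\kappa=\Lambda/L$.

Products with $A$ and $A^\HT$ dominate the cost in multi-coil non-Cartesian imaging. Proximal methods that treat $h$ exactly \cite{hurault,cqnpm} need many such products per iteration. Hong, Villa, and Fessler \cite{hvf} introduced a generalized Krylov subspace method (GKSM) that needs one of each. It solves the proximal subproblem on a subspace that grows by one residual per iteration.

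For the subspace iteration, \cite[Theorem~1]{hvf} shows that the cost decreases and that the steps tend to zero. The main result, \cite[Theorem~2]{hvf}, shows that cluster points are critical. It also gives rates under the Kurdyka--{\L}ojasiewicz (KL) inequality, assuming that the iterates converge. That theorem requires the subspace to be replaced by $\CC^N$ after $K<\infty$ iterations. It therefore describes a phase in which the savings of the method are gone, and which the main experiments of \cite{hvf} never enter. The rate for $K=\infty$ and the treatment of restarts are left open there.

We measure stationarity by the decrease $\delta(x)$ of the proximal model under one exact full-space step from $x$; see \eqref{eq:delta}. Let $\Delta=F(x_1)-\inf_{\cC}F$. The contributions of this paper are the following.
\begin{itemize}
\item For the unmodified method on $\CC^N$ and every $K\le\infty$, we prove $\sum_k\delta(x_k)\le125\,\Gamma\Delta$ with an explicit $\Gamma$ that does not depend on $N$. Variable metrics are allowed. For the Euclidean metric and stepsize $1/\beta\le1/L$, the constant $\Gamma$ is of order
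\begin{equation}\label{eq:Gb}
\Gamma_\beta=\frac{\beta}{L}+\Big(\frac{\Lambda^2}{\beta L}\Big)^{1/3}.
\end{equation}
\item We prove a matching lower bound for all $\beta\ge L$, all $\kappa\ge1$, and every number of iterations. Thus the dependence on $\kappa$ is exactly $\kappa^{2/3}$ at stepsize $1/L$. At stepsize $1/\sqrt{L\Lambda}$ it is $\kappa^{1/2}$, the optimal order.
\item We show that the constrained method can stall at a noncritical point when $K=\infty$. A projected enrichment rule restores the upper bound for every $\cC$, with arbitrary restarts and with subspaces of dimension as small as two.
\item Under the KL inequality we prove that the iterates converge, and we bound the cost values with the same constant $\Gamma$.
\end{itemize}

Section~\ref{sec:prelim} recalls GKSM and related work. Section~\ref{sec:method} states the two enrichment rules. Section~\ref{sec:conv} gives the upper bounds, and Section~\ref{sec:lower} gives the lower bounds. The proofs are in the appendices.

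\section{Preliminaries on Generalized Krylov Subspace Methods}\label{sec:prelim}

We use the real inner product $\ip ab=\Re(a^\HT b)$, and all gradients refer to it. Given a subspace $\cV_k$ and a Hermitian matrix $B_k\succ0$, GKSM computes
\begin{equation}\label{eq:step}
x_{k+1}=\argmin_{x\in\cV_k\cap\cC}\;h(x)+\ip{\nabla f(x_k)}{x}+\tfrac12\|x-x_k\|_{B_k}^2 .
\end{equation}
We have absorbed the stepsize, so our $B_k$ is the matrix $B_k/\alpha_k$ of \cite{hvf}. The residual is the gradient of this model at $x_{k+1}$:
\begin{equation}\label{eq:res}
r_k=\nabla h(x_{k+1})+\nabla f(x_k)+B_k(x_{k+1}-x_k).
\end{equation}
The method starts from $\cV_1=\spn\{A^\HT y\}$. It sets $\cV_{k+1}=\cV_k+\spn\{r_k\}$ for $k\le K$, and $\cV_{k+1}=\CC^N$ for $k>K$. Because the model changes with $k$, these spaces are in general not Krylov spaces of a fixed matrix. Polynomial approximation arguments, such as those in \cite{cd}, do not apply.

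Subspaces of this kind were used for Tikhonov regularization by Lampe et al.\ \cite{lampe}, and for $\ell_p$-$\ell_q$ problems by Lanza et al.\ \cite{lanza} and Huang et al.\ \cite{huang}. The convergence proofs in \cite{lanza,huang} rely on the subspace eventually filling the whole space. Recently, Pasha et al.\ \cite{pasha} removed that requirement for smoothed $\ell_2$-$\ell_q$ problems. Their variant has bounded memory and enriches with the current gradient. Chouzenoux et al.\ \cite{chou1,chou2} proved convergence under the KL inequality, and linear rates under strong convexity, for majorize-minimize subspace methods. Comparison with a gradient step, which is the natural argument for such methods, gives $\Gamma=O(\kappa)$ in our notation. We know of no earlier accelerated bound, or matching lower bound, for a generalized Krylov method on nonconvex problems.

For convex problems, it is classical that the orthogonality produced by exact subspace minimization can yield acceleration \cite{ny,dt}. For nonconvex problems, methods that solve a sequence of strongly convex subproblems attain the dependence $\kappa^{1/2}$ up to logarithms \cite{cdhs,kong}, and Lan et al.\ \cite{lan} removed the logarithm. This order is optimal \cite{lb,zg}. Our results show when the single loop \eqref{eq:step} attains it and when it does not.

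\section{Proposed Method}\label{sec:method}

This section specifies the subspaces that we analyze. Without a constraint, GKSM needs no change.

\smallskip\noindent\textbf{Rule R (residual enrichment).} Here $\cC=\CC^N$, $x_1\in\cV_1$, and $\cV_{k+1}\supseteq\cV_k+\spn\{r_k\}$ for all $k$.

\smallskip
This covers every $K\le\infty$. If $x_1\notin\cV_1$, the results apply with $x_2$ as the initial point.

Suppose that $\underline b I\preceq B_k\preceq\overline b I$ with $\underline b>L/2$. The analysis uses the constants
\begin{equation}\label{eq:const}
\mu=\underline b-\frac L2,\qquad
\theta=\frac{(\overline b+L)^2}{\mu},\qquad
\Gamma=\frac\theta L+\Big(\frac{\Lambda^2}{\mu L}\Big)^{1/3},\qquad
\gamma=L+\frac\Lambda\Gamma .
\end{equation}
We always have $\Gamma\ge1$. If $B_k=\beta I$ with $\beta\ge L$, then $\beta/2\le\mu\le\beta$ and $\beta\le\theta\le8\beta$, so $\Gamma_\beta\le\Gamma\le8\Gamma_\beta$.

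\subsection{Handling a Convex Constraint}

Residual enrichment can fail under a constraint, even for the set $\cC=\{x:\|x\|_\infty\le1\}$ used in \cite{hvf}. Take $N=2$, $A=I$, $y=(4,2)$, $f=0$, and $x_1=(1,\frac12)$. Then $\cV_1\cap\cC=\{\zeta x_1:|\zeta|\le1\}$ and $h(\zeta x_1)=\frac58|\zeta-4|^2$. Both $h$ and the proximal term are smallest at $\zeta=1$. For any $B_1\succ0$ we get $x_2=x_1$ and $r_1=-3x_1\in\cV_1$. With $K=\infty$ the method stays at $x_1$ forever, although the only critical point is $(1,1)$.

We therefore enrich with a projected point. For a vector $p_k$, define
\begin{equation}\label{eq:z}
z_{k+1}=P_{\cC}\Big(\frac{Lx_k+\gamma z_k-p_k}{L+\gamma}\Big),
\end{equation}
where $P_\cC$ is the Euclidean projection.

\smallskip\noindent\textbf{Rule P (projected enrichment).} Start from $z_1=x_1\in\cC$, and put $\tau=1/\Gamma$. At iteration $k$, compute $z_{k+1}$ from \eqref{eq:z} with
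\[
p_k=\nabla h\big((1-\tau)x_k+\tau z_k\big)+\nabla f(x_k).
\]
Then perform \eqref{eq:step} with any subspace $\cV_k$ that contains $x_k$ and $z_{k+1}$.

\smallskip
This rule adapts the accelerated projection step of Auslender and Teboulle \cite{at} to a proximal center that moves at every iteration.

\subsection{Discussion}

If $Ax_k$ and $Az_k$ are stored, Rule~P uses one product with $A$, one with $A^\HT$, and one evaluation of $\nabla f$ per iteration. Its subspaces need not be nested, so old directions may be discarded at any time. As in \cite{hvf}, we assume that \eqref{eq:step} is solved exactly. Under Rule~P, the proofs remain valid when $\cV_k\cap\cC$ is replaced by any closed convex subset of $\cC$ containing $x_k$ and $z_{k+1}$. On the segment between these two points, the minimizer has a closed form.

The choice $\cV_k=\CC^N$ satisfies Rule~P without computing $z_k$. Hence our results also apply to the constrained full-space phase treated in \cite[Theorem~2]{hvf}.

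\section{Convergence Analysis}\label{sec:conv}

Let $F_\cC=F+\iota_\cC$, where $\iota_\cC$ is the indicator function of $\cC$. Its subdifferential is $\partial F_\cC=\nabla F+\partial\iota_\cC$, and $x$ is critical if $0\in\partial F_\cC(x)$. For $x\in\cC$, define
\begin{equation}\label{eq:delta}
\delta(x)=\max_{u\in\cC}\Big\{h(x)-h(u)+\ip{\nabla f(x)}{x-u}-\frac L2\|u-x\|^2\Big\},
\end{equation}
and let $u(x)$ be the maximizer. The algorithm never computes $u(x)$. Measuring stationarity through such a proximal point is standard in weakly convex optimization \cite{dd}. We state one definition, one assumption, and three lemmas before the theorems.

\begin{definition}[KL inequality \cite{abs}]
The function $F_\cC$ satisfies the KL inequality at $x^*\in\cC$ if there are $\eta>0$, a neighborhood $\mathcal U$ of $x^*$, and a continuous concave $\varphi:[0,\eta)\to[0,\infty)$ with the following properties. We have $\varphi(0)=0$, $\varphi$ is $C^1$ with $\varphi'>0$ on $(0,\eta)$, and
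\[
\varphi'\big(F(x)-F(x^*)\big)\dist\big(0,\partial F_\cC(x)\big)\ge1
\]
for all $x\in\mathcal U\cap\cC$ with $0<F(x)-F(x^*)<\eta$. The inequality has exponent $t\in[0,1)$ and constant $c>0$ if $\varphi'(s)=cs^{-t}$.
\end{definition}

\begin{assume}\label{as}
The function $f:\CC^N\to\RR$ is bounded below and has an $L$-Lipschitz gradient, with $L>0$. The matrices satisfy $\underline bI\preceq B_k\preceq\overline bI$, with $L/2<\underline b\le\overline b<\infty$.
\end{assume}

The quasi-Newton matrices and stepsizes of \cite{hvf} satisfy this assumption whenever the stepsizes are bounded away from zero, by \cite[Lemma~2]{hvf}. We abbreviate
\[
\begin{gathered}
g_k=\nabla f(x_k),\quad d_k=x_{k+1}-x_k,\quad D_k=F(x_k)-F(x_{k+1}),\quad D_0=0,\\
u_k=u(x_k),\quad \delta_k=\delta(x_k),\quad \ell_k(x)=h(x)+\ip{g_k}{x}.
\end{gathered}
\]
Assumption~\ref{as} is in force throughout this section.

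\begin{lemma}[Stationarity gap]\label{lem:gap}
For $x,x'\in\cC$, the following hold.
\begin{enumerate}
\item[(a)] $\frac L2\|u(x)-x\|^2\le\delta(x)$ and $\dist(0,\partial F_\cC(u(x)))^2\le8L\delta(x)$.
\item[(b)] $\delta(x)\le F(x)-F(u(x))\le3\delta(x)$.
\item[(c)] $\|u(x)-u(x')\|\le2\|x-x'\|$.
\item[(d)] If $\cC=\CC^N$, then $\delta(x)=\frac12\|\nabla F(x)\|^2_{M^{-1}}$ with $M=A^\HT A+LI$. Moreover, there is a real polynomial $Q$ of degree less than $\lceil\sqrt\kappa\rceil$, depending only on $L$ and $\Lambda$, such that $\hat x=x-Q(M)\nabla F(x)$ satisfies $\|\nabla F(\hat x)\|^2\le50L\delta(x)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Descent]\label{lem:desc}
Under either rule, every $w\in\cV_k\cap\cC$ satisfies
\[
\ell_k(x_k)-\ell_k(w)\le D_k-\mu\|d_k\|^2+\ip{B_kd_k}{w-x_k}.
\]
In particular, $\mu\|d_k\|^2\le D_k$, that is, $(\overline b+L)^2\|d_k\|^2\le\theta D_k$.
\end{lemma}

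The next lemma is the key step. It shows that a sequence inside the subspaces follows the full-space points $u_k$. Under Rule~R, this sequence exists only in the proof.

\begin{lemma}[Tracking]\label{lem:track}
Under Rule~P, put $k_0=1$. Under Rule~R, put $k_0=2$ and $z_2=x_2$, and define $z_{k+1}$ for $k\ge2$ by \eqref{eq:z} with $p_k=r_{k-1}$. In both cases, $\xi_k=\|u_k-z_k\|^2$ satisfies
\begin{equation}\label{eq:track}
\delta_k+\Big(\gamma+\frac L2\Big)\xi_{k+1}\le\gamma\xi_k+\Gamma\,(12D_{k-1}+108D_k),\qquad k\ge k_0 .
\end{equation}
\end{lemma}

\begin{theorem}[Dimension-free rate, $K\le+\infty$]\label{thm:up}
Under Rule~R or Rule~P, the cost is nonincreasing and
\[
\sum_{k=1}^\infty\delta(x_k)\le125\,\Gamma\Delta .
\]
Consequently, $\min_{k\le T}\delta(x_k)\le\Delta\min\{1,125\,\Gamma/T\}$ for every $T\ge1$, and all cluster points of $\{x_k\}$ are critical.
\end{theorem}

\begin{theorem}[Convergence of the iterates and cost values, $K\le+\infty$]\label{thm:kl}
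Under Rule~R or Rule~P, suppose that $\{x_k\}$ has a cluster point $x^*$ at which $F_\cC$ satisfies the KL inequality. Then $\sum_k\|x_{k+1}-x_k\|<\infty$ and $x_k\to x^*$.

Suppose also that $\Delta>0$ and that the inequality has exponent $t$ and constant $c$. Put $\omega=1/(2000\max\{1,c^2L\Delta^{1-2t}\})$. Then there is $K'\ge2$ such that, for all $k\ge K'$,
\[
F(x_k)-F(x^*)\le
\begin{cases}
2\Delta\,(1-\omega/\Gamma)^{k-K'},&0\le t\le\frac12,\\[2pt]
2\Delta\,\big(1+(2t-1)\,\omega\,(k-K')/\Gamma\big)^{-1/(2t-1)},&\frac12<t<1.
\end{cases}
\]
If the inequality holds at every $x\in\cC$ with $F(x^*)<F(x)\le F(x_1)$, one can take $K'=2$.
\end{theorem}

By Theorem~\ref{thm:up} and Lemma~\ref{lem:gap}(a), one of the first $\lceil1000\,\Gamma L\Delta/\varepsilon^2\rceil$ iterates lies within $\varepsilon/(2L)$ of a point $u$ with $\dist(0,\partial F_\cC(u))\le\varepsilon$. For $B_k=LI$ we have $\Gamma=O(\kappa^{2/3})$, and Rule~R achieves this without knowing $\|A\|$. For $B_k=\sqrt{L\Lambda}\,I$ we have $\Gamma\le10\sqrt\kappa$, so the count is $O(1+\sqrt{L\Lambda}\,\Delta/\varepsilon^2)$. The smaller stepsize helps because it slows the motion of $u_k$, which gives the subspace time to catch up.

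Unlike \cite[Theorem~2]{hvf}, Theorem~\ref{thm:kl} needs no full-space phase and does not assume that the iterates converge. For $t<1/2$ we claim only a linear rate. The finite termination proved in \cite{hvf} for $t=0$ remains a statement about the full-space iteration.

\section{Worst-Case Instances}\label{sec:lower}

This section shows that both terms in \eqref{eq:Gb} are necessary.

\begin{theorem}[Sharpness]\label{thm:low}
There is a universal $c_0>0$ with the following property. Let $\Lambda\ge L>0$, $\beta\ge L$, and $T\ge1$. There is an unconstrained instance of \eqref{eq:P}, satisfying Assumption~\ref{as} and $\|A\|^2\le\Lambda$, on which GKSM with $x_1=0$, $B_k=\beta I$, and $K=\infty$ has $\Delta>0$ and
\begin{equation}\label{eq:low1}
\min_{k\le T}\delta(x_k)\ge c_0\frac{\Gamma_\beta\,\Delta}{T+\Gamma_\beta}.
\end{equation}
If $9\beta^2\le L\Lambda$, the same instance satisfies
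\begin{equation}\label{eq:low2}
\min_{k\le T}\|\nabla F(x_k)\|^2\ge c_0\frac{\Lambda\,\Delta}{T+\Gamma_\beta}.
\end{equation}
\end{theorem}

By Theorems~\ref{thm:up} and~\ref{thm:low}, the worst-case value of $\min_{k\le T}\delta(x_k)/\Delta$ equals $\min\{1,\Gamma_\beta/T\}$ up to universal factors.

Inequality \eqref{eq:low2} explains our choice of $\delta$. In that range of $\beta$ and for $T\ge\Gamma_\beta$, the Euclidean gradient norm at the iterates can decay as slowly as it does for gradient descent. A small gradient is recovered at the nearby point of Lemma~\ref{lem:gap}(d), at the price of $\lceil\sqrt\kappa\rceil$ further products.

Finally, we compare GKSM with other methods. Following \cite{lb}, call a method \emph{zero-respecting} if its output, and each vector to which it applies $A^\HT A$ or $\nabla f$, is supported in the union of the supports of $A^\HT y$ and of the results of earlier such operations. The next statement transfers a known lower bound \cite{lb,zg} to the measure $\delta$.

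\begin{proposition}\label{prop}
For $\Lambda\ge L>0$ and $T\ge1$, there is an unconstrained instance with $f$ as in Assumption~\ref{as}, $\|A\|^2\le\Lambda$, and $\Delta=F(0)-\inf F>0$, with the following property. The output $x$ of any zero-respecting method that uses at most $T$ products with $A^\HT A$ satisfies $\delta(x)\ge c_1\Delta\sqrt\kappa/(T+\sqrt\kappa)$, where $c_1>0$ is universal.
\end{proposition}

\section{Conclusion}

GKSM on unconstrained problems needs no full-space phase, and its worst-case rate in the Euclidean metric is governed exactly by \eqref{eq:Gb}. At stepsize $1/L$ it loses a factor $\kappa^{1/6}$ against the optimal number of products. At stepsize $1/\sqrt{L\Lambda}$ it loses only a constant. Projected enrichment extends the upper bounds to convex constraints and bounded memory. The upper bounds allow quasi-Newton metrics, but the lower bound concerns $B_k=\beta I$. It does not exclude better behavior for a particular quasi-Newton update or for practical MR data.

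\appendices

\section{Proof of Lemma~\ref{lem:gap}}

Write $u=u(x)$. The function maximized in \eqref{eq:delta} is $L$-strongly concave and vanishes at $x$, so $\delta(x)\ge\frac L2\|u-x\|^2$. Optimality gives
\begin{equation}\label{eq:opt}
\nabla f(u)-\nabla f(x)-L(u-x)\in\partial F_\cC(u).
\end{equation}
This vector has norm at most $2L\|u-x\|$, which proves (a). Next,
\[
F(x)-F(u)=\delta(x)+\tfrac L2\|u-x\|^2-\big[f(u)-f(x)-\ip{\nabla f(x)}{u-x}\big].
\]
The bracket has absolute value at most $\frac L2\|u-x\|^2$, so (b) follows from (a). The point $u(x)$ is the proximal mapping of $(h+\iota_\cC)/L$ applied to $x-\nabla f(x)/L$. Proximal mappings are nonexpansive, which proves (c).

The formula in (d) follows by maximizing a quadratic. Let $m=\lceil\sqrt\kappa\rceil$, and define the classical Chebyshev-type polynomial $\pi$ of degree $m$ by
\[
\pi\big((\Lambda+L)\sin^2\vartheta\big)=\frac{\sin((2m+1)\vartheta)}{(2m+1)\sin\vartheta}.
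\]
Then $\pi(0)=1$. On $[0,\Lambda+L]$ we have $|\pi(s)|\le1$ and $s\pi(s)^2\le(\Lambda+L)/(2m+1)^2\le L$. With $Q(s)=(1-\pi(s))/s$,
\[
\nabla F(\hat x)=\pi(M)\nabla F(x)+\big[\nabla f(\hat x)-\nabla f(x)-L(\hat x-x)\big].
\]
The first term has norm at most $\sqrt{2L\delta(x)}$. Also $\|\hat x-x\|\le2\|M^{-1}\nabla F(x)\|\le2\sqrt{2\delta(x)/L}$, so the bracket has norm at most $4\sqrt{2L\delta(x)}$. This proves (d).

\section{Proof of Lemma~\ref{lem:desc}}

Optimality in \eqref{eq:step} gives $\ip{\nabla\ell_k(x_{k+1})+B_kd_k}{w-x_{k+1}}\ge0$. Since $\ell_k$ is convex,
\[
\ell_k(x_{k+1})-\ell_k(w)\le\ip{B_kd_k}{w-x_{k+1}}\le\ip{B_kd_k}{w-x_k}-\underline b\|d_k\|^2 .
\]
Moreover,
\[
\ell_k(x_k)-\ell_k(x_{k+1})=D_k+f(x_{k+1})-f(x_k)-\ip{g_k}{d_k}\le D_k+\tfrac L2\|d_k\|^2 .
\]
Adding these proves the inequality. Both rules ensure $x_k\in\cV_k\cap\cC$, and the choice $w=x_k$ gives the last claim.

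\section{Proof of Lemma~\ref{lem:track}}

From \eqref{eq:const} we have $\theta\ge\max\{\mu,L^2/\mu\}$ and $\Gamma^3\ge\Lambda^2/(\mu L)$. Hence $\Gamma\ge\max\{\mu/L,L/\mu\}$ and $\Gamma^4\ge\kappa^2$. It follows that
\begin{equation}\label{eq:par}
\frac\theta\gamma\le\frac\theta L\le\Gamma,\qquad
\frac\Lambda\gamma\le\Gamma,\qquad
L\le\gamma\le2L\Gamma,\qquad
\frac{\gamma^2}{\mu L}\le\frac{2L}{\mu}+\frac{2\Lambda^2}{\Gamma^2\mu L}\le4\Gamma .
\end{equation}
The point $z_{k+1}$ minimizes $\ip{p_k}{z}+\frac L2\|z-x_k\|^2+\frac\gamma2\|z-z_k\|^2$ over $\cC$. This function is $(L+\gamma)$-strongly convex. Comparing with $u_k$ gives
\begin{equation}\label{eq:three}
\ip{p_k}{z_{k+1}-u_k}+\frac L2\|z_{k+1}-x_k\|^2+\frac\gamma2\|z_{k+1}-z_k\|^2\le\frac L2\|u_k-x_k\|^2+\Theta_k,
\end{equation}
where $\Theta_k=\frac\gamma2\xi_k-\frac{\gamma+L}2\|u_k-z_{k+1}\|^2$. We first show that, under either rule,
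\begin{equation}\label{eq:one}
\delta_k\le12\Gamma(D_{k-1}+D_k)+2\Theta_k .
\end{equation}

\emph{Rule R.} Here $p_k=r_{k-1}$ lies in $\cV_k$. By optimality of $x_k$, it is orthogonal to $\cV_{k-1}$. We have $x_k\in\cV_{k-1}$, and induction in \eqref{eq:z} gives $z_k\in\cV_{k-1}$. Therefore
\begin{equation}\label{eq:orth}
\ip{p_k}{x_k-z_k}=0 .
\end{equation}
Put $\epsilon_k=\nabla F(x_k)-p_k=g_k-g_{k-1}-B_{k-1}d_{k-1}$. Lemma~\ref{lem:desc} gives $\|\epsilon_k\|^2\le\theta D_{k-1}$ and $\|B_kd_k\|^2\le\theta D_k$.

To bound $p_k$, take $w=x_k-p_k/\Lambda\in\cV_k$. The function $\ell_k$ is $\Lambda$-smooth, with gradient $p_k+\epsilon_k$ at $x_k$. Thus $\Lambda(\ell_k(x_k)-\ell_k(w))\ge\frac12\|p_k\|^2-\|\epsilon_k\|\|p_k\|$. By Lemma~\ref{lem:desc},
\[
\tfrac12\|p_k\|^2\le\Lambda D_k+\|p_k\|\big(\|\epsilon_k\|+\|B_kd_k\|\big)
\le\Lambda D_k+\tfrac14\|p_k\|^2+2\theta(D_{k-1}+D_k).
\]
With \eqref{eq:par}, this yields
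\begin{equation}\label{eq:pk}
\frac{\|p_k\|^2}{2\gamma}\le\Gamma(4D_{k-1}+6D_k).
\end{equation}
Convexity of $\ell_k$ gives $\delta_k\le\ip{p_k+\epsilon_k}{x_k-u_k}-\frac L2\|u_k-x_k\|^2$. By Lemma~\ref{lem:gap}(a),
\[
\ip{\epsilon_k}{x_k-u_k}\le\frac{\|\epsilon_k\|^2}{L}+\frac L4\|x_k-u_k\|^2\le\Gamma D_{k-1}+\frac{\delta_k}2 .
\]
By \eqref{eq:orth}, Young's inequality, and \eqref{eq:three},
\[
\ip{p_k}{x_k-u_k}=\ip{p_k}{z_k-z_{k+1}}+\ip{p_k}{z_{k+1}-u_k}
\le\frac{\|p_k\|^2}{2\gamma}+\frac L2\|u_k-x_k\|^2+\Theta_k .
\]
Together with \eqref{eq:pk}, these give $\delta_k/2\le\Gamma(5D_{k-1}+6D_k)+\Theta_k$, which implies \eqref{eq:one}.

\emph{Rule P.} Put $\tilde x=(1-\tau)x_k+\tau z_k$ and $w=(1-\tau)x_k+\tau z_{k+1}$. Then $p_k=\nabla\ell_k(\tilde x)$ and $w\in\cV_k\cap\cC$. Smoothness, convexity, and $\Lambda\tau\le\gamma$ give
\begin{align*}
\ell_k(w)&\le\ell_k(\tilde x)+\ip{p_k}{w-\tilde x}+\tfrac{\Lambda\tau^2}2\|z_{k+1}-z_k\|^2\\
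&\le(1-\tau)\ell_k(x_k)+\tau\Big[\ell_k(u_k)+\ip{p_k}{z_{k+1}-u_k}+\tfrac\gamma2\|z_{k+1}-z_k\|^2\Big].
\end{align*}
On the other hand, Lemma~\ref{lem:desc} and \eqref{eq:par} give
\[
\frac{\ell_k(x_k)-\ell_k(w)}\tau\le\Gamma D_k+\ip{B_kd_k}{z_{k+1}-x_k}\le\frac32\Gamma D_k+\frac L2\|z_{k+1}-x_k\|^2 .
\]
Combining these with \eqref{eq:three} yields
\[
\delta_k=\ell_k(x_k)-\ell_k(u_k)-\tfrac L2\|u_k-x_k\|^2\le\tfrac32\Gamma D_k+\Theta_k .
\]
Doubling this inequality and using $\delta_k\ge0$ proves \eqref{eq:one}.

\emph{Motion of $u_k$.} By Young's inequality,
\[
\Big(\gamma+\frac L2\Big)\xi_{k+1}\le(\gamma+L)\|u_k-z_{k+1}\|^2+\frac{(2\gamma+L)(\gamma+L)}{L}\|u_{k+1}-u_k\|^2 .
\]
The last coefficient is at most $6\gamma^2/L$. Lemmas~\ref{lem:gap}(c) and~\ref{lem:desc} give $\|u_{k+1}-u_k\|^2\le4D_k/\mu$. By \eqref{eq:par}, the last term is at most $96\Gamma D_k$. Thus $2\Theta_k\le\gamma\xi_k-(\gamma+\frac L2)\xi_{k+1}+96\Gamma D_k$. Substituting this into \eqref{eq:one} proves \eqref{eq:track}.

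\section{Proof of Theorem~\ref{thm:up}}

Lemma~\ref{lem:desc} gives $D_k\ge0$, so $\sum_kD_k\le\Delta$. Lemma~\ref{lem:gap}(b) gives $\delta_k\le\Delta$. Since $z_{k_0}=x_{k_0}$, we have $\xi_{k_0}\le2\Delta/L$, and hence $\gamma\xi_{k_0}\le4\Gamma\Delta$. Summing \eqref{eq:track} gives
\begin{equation}\label{eq:sum}
\sum_{k\ge k_0}\Big(\delta_k+\frac L2\xi_{k+1}\Big)\le124\,\Gamma\Delta .
\end{equation}
Adding $\delta_1\le\Delta$ when $k_0=2$ proves the bound. In particular $\|u_k-x_k\|\to0$. Since $u$ is continuous, each cluster point $x^*$ satisfies $u(x^*)=x^*$. It is critical by \eqref{eq:opt}.

\section{Proof of Theorem~\ref{thm:kl}}

We apply the finite-length argument of \cite{abs} to a potential that includes the tracking error. The KL inequality is used at $u_k$ rather than at $x_k$.

Let $R_k=F(x_k)-F(x^*)$, which decreases to zero. For $k\ge2$, define
\[
E_k=13R_{k-1}+109R_k+\frac{\gamma+L/2}{\Gamma}\,\xi_k,\qquad W_k=\Gamma(E_k-E_{k+1}).
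\]
By \eqref{eq:track},
\begin{equation}\label{eq:W}
W_k\ge\delta_k+\tfrac L2\xi_k+\Gamma(D_{k-1}+D_k).
\end{equation}
Thus $E_k$ is nonincreasing, and $E_k\to0$ by \eqref{eq:sum}. If some $E_k$ vanishes, the iterates are constant from then on. We therefore consider only indices with $E_k>0$.

Put $s_k=\max\{F(u_k)-F(x^*),0\}$. Lemma~\ref{lem:gap}(b) gives $s_k\le R_k\le s_k+3\delta_k$. Since $(\gamma+L/2)/\Gamma\le5L/2$,
\[
E_k\le122R_k+13D_{k-1}+\tfrac{5L}2\xi_k\le122s_k+366W_k .
\]
Hence $W_k\ge E_k/732$ or $s_k\ge E_k/244$. Suppose that $u_k\in\mathcal U$ and $R_k<\eta$. In the second case the KL inequality applies at $u_k$. Using Lemma~\ref{lem:gap}(a), \eqref{eq:W}, and concavity of $\varphi$, we obtain
\begin{equation}\label{eq:alt}
W_k\ge E_k/732\qquad\text{or}\qquad\varphi'(E_k/244)\sqrt{8LW_k}\ge1 .
\end{equation}

Define the concave function $\Phi(s)=2\sqrt{732s}+244\sqrt{8L}\,\varphi(s/244)$ on $[0,\eta)$. If $u_k\in\mathcal U$ and $E_k<\eta$, then \eqref{eq:alt} gives $\Phi'(E_k)\sqrt{W_k}\ge1$. Therefore
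\begin{equation}\label{eq:len}
\Phi(E_k)-\Phi(E_{k+1})\ge\frac{\Phi'(E_k)W_k}{\Gamma}\ge\frac{\sqrt{W_k}}\Gamma\ge\sqrt{\frac\mu\Gamma}\,\|d_k\| .
\end{equation}
Choose $\varrho>0$ such that $\mathcal U$ contains the closed ball of radius $2\varrho$ about $x^*$. Since $x^*$ is a cluster point, there is $j\ge2$ with
\[
\|x_j-x^*\|+\sqrt{\Gamma/\mu}\;\Phi(E_j)\le\varrho,
\]
and with $E_k<\eta$ and $\|u_k-x_k\|\le\varrho$ for all $k\ge j$. Induction using \eqref{eq:len} shows that $\|x_k-x^*\|\le\varrho$ and $u_k\in\mathcal U$ for all $k\ge j$. Summing \eqref{eq:len} then gives $\sum_k\|d_k\|<\infty$, so $x_k\to x^*$.

For the rates, take $K'=j$. Under the last hypothesis of the theorem, \eqref{eq:alt} holds for all $k\ge2$ because $F(u_k)\le F(x_1)$, and we take $K'=2$.

The last term of $E_2$ is at most $5\Delta$ under Rule~R. Under Rule~P it is at most $112\Delta$, by \eqref{eq:track} with $k=1$. Hence $Y_k=E_k/(244\Delta)$ satisfies $Y_k\le1$, and $R_k\le E_k/122=2\Delta Y_k$. With $\varphi'(s)=cs^{-t}$, \eqref{eq:alt} gives
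\[
Y_k-Y_{k+1}\ge\frac1\Gamma\min\Big\{\frac{Y_k}{732},\frac{Y_k^{2t}}{1952\,c^2L\Delta^{1-2t}}\Big\}\ge\frac\omega\Gamma\,Y_k^{\max\{1,2t\}},\qquad k\ge K'.
\]
This proves the case $t\le1/2$. For $t>1/2$, convexity of $s\mapsto s^{1-2t}$ gives $Y_{k+1}^{1-2t}-Y_k^{1-2t}\ge(2t-1)\omega/\Gamma$ as long as $Y_{k+1}>0$. Summing and using $Y_{K'}\le1$ completes the proof.

\section{Proof of Theorem~\ref{thm:low}}

We prescribe a trajectory and then construct a regularizer that produces it. The trajectory is a front that advances by one coordinate per iteration, with a residual of constant size. One extra coordinate moves at constant speed. It keeps the iterates apart, which lets us prescribe a slowly varying gradient along them. Symbols introduced in this appendix are local to it.

Dividing $F$, $\beta$, and $\Lambda$ by $L$, we may assume $L=1$. We number the iterations from $0$ and prove the bounds for $x_0,\dots,x_T$. We construct a real instance and extend it to complex vectors by using $f(\Re x)$. Since $A$ and $y$ are real, this preserves the Lipschitz constant, $\inf F$, and the gradients at real points. All implied constants are universal.

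Put $\lambda=\Lambda/9$ and $v=\beta^{-1/2}$. Until the last paragraph, assume $\beta^2\le\lambda$. For a universal $\varepsilon\in(0,1]$ to be fixed in Step~3, define
\[
m=\lceil(\lambda\beta)^{1/3}\rceil,\qquad q=1+\beta/\lambda,\qquad a=\varepsilon/\sqrt\lambda,\qquad\rho=\lambda qa .
\]
The constants in Steps~1 and~2 do not depend on $\varepsilon$. From $1\le\beta\le\sqrt\lambda$ and $m\le2(\lambda\beta)^{1/3}$ we obtain
\begin{equation}\label{eq:scales}
q\le2,\quad q-1\le\frac2m,\quad m^2\le4\lambda,\quad
\lambda am^{-3/2}\le\varepsilon v,\quad a\sqrt m\le2\varepsilon v,\quad
\Gamma_\beta\asymp\frac\lambda m .
\end{equation}
In particular $q^{2m}\le e^4$ and $m\lesssim\Gamma_\beta$.

\emph{Step 1: The quadratic term.}
Let $n=T+m$, and let $e_1,\dots,e_n$ be the standard basis of $\RR^n$. Define $G\in\RR^{n\times n}$ by $(Gs)_j=s_j-qs_{j+1}$, with $s_{n+1}=0$. Then $\|G\|\le3$. We have $s_i^2=\sum_{j\ge i}(s_j-s_{j+1})(s_j+s_{j+1})$ and $s_j-s_{j+1}=(Gs)_j+(q-1)s_{j+1}$. Hence
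\begin{equation}\label{eq:agmon}
\|s\|_\infty^2\le2\|s\|\big(\|Gs\|+2\|s\|/m\big).
\end{equation}
Let $J=288$. Let $\Pi$ be the spectral projector of $G^\TT G$ onto the eigenvalues at most $(J/m)^2$, and put
\[
\Pi^\perp=I-\Pi,\qquad H=\lambda G^\TT G\,\Pi^\perp .
\]
Since $\|\Pi^\perp s\|\le(m/J)\|G\Pi^\perp s\|$, \eqref{eq:agmon} gives
\begin{equation}\label{eq:high}
\|\Pi^\perp s\|_\infty^2\le\frac{4m}J\|G\Pi^\perp s\|^2\le\frac{4m}J\|Gs\|^2 .
\end{equation}
We claim that
\begin{equation}\label{eq:mass}
\frac1{8m}\le\|\Pi e_i\|^2\le\frac{2(J+2)}m,\qquad1\le i\le T+1 .
\end{equation}
For the upper bound, apply \eqref{eq:agmon} to $s=\Pi e_i$, for which $s_i=\|s\|^2$ and $\|Gs\|\le(J/m)\|s\|$. For the lower bound, take $s_j=\max\{1-|j-i|/m,0\}$, which vanishes at $j=n+1$. Then $\|s\|^2\le2m$ and $\|Gs\|^2\le18/m$. By \eqref{eq:high}, $|(\Pi^\perp s)_i|\le\frac12$. So $\ip{\Pi e_i}{s}\ge\frac12$, and the Cauchy--Schwarz inequality proves the claim.

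\emph{Step 2: The front.}
Fix a smooth $\sigma:\RR\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For integers $k$ and $j$, put
\[
\chi_k(j)=1-\sigma\Big(\frac km-1\Big)\,\sigma\Big(\frac{k-j}m\Big).
\]
Its first differences in $k$ and $j$ are $O(1/m)$, and its second differences are $O(1/m^2)$. For $0\le k\le T$, define vectors $s_k\in\RR^n$ by
\[
s_k(j)=aq^{k-j}\chi_k(j)\quad(1\le j\le k),\qquad s_k(j)=0\quad(j>k).
\]
From now on, coordinates of these vectors appear in parentheses. Put $w_k=\sum_{0\le i<k}s_i$, so that $s_0=w_0=w_1=0$.

If $j\ge1$ and $k-j\ge2m$, then $\chi_k(j)=0$. Hence $\|s_k\|\lesssim a\sqrt m\lesssim\varepsilon v$. For $k\ge1$, write
\[
Gs_k=ae_k+\psi_k,\qquad s_k-s_{k-1}=ae_k+\phi_k .
\]
Then $\psi_k(j)=aq^{k-j}(\chi_k(j)-\chi_k(j+1))$. This is $O(a/m)$, and it vanishes unless $1\le k-j\le m$. The same formula gives zero at $j=0$, because either $k\le m$ and $\sigma(k/m-1)=0$, or $k\ge m+1$. Therefore, for every $j\ge1$,
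\[
(G^\TT\psi_k)(j)=aq^{k-j}\big[\chi_k(j)-\chi_k(j+1)-q^2\big(\chi_k(j-1)-\chi_k(j)\big)\big].
\]
This is $O(a/m^2)$, and it vanishes unless $0\le k-j\le m$.

Similarly, $\phi_k(j)=aq^{k-1-j}(q\chi_k(j)-\chi_{k-1}(j))$ for $j<k$, and $\phi_k(j)=0$ for $j\ge k$. This is $O(a/m)$, and it vanishes unless $1\le k-j\le2m$.

Put $\zeta_k=\lambda G^\TT\psi_k+\beta\phi_k$. Since $\beta\le2\lambda/m$, we have $\zeta_k(j)=O(\lambda a/m^2)$, and $\zeta_k(j)=0$ unless $0\le k-j\le2m$. Using $G^\TT e_k=e_k-qe_{k+1}$ and $\lambda+\beta=\lambda q$, we get the exact identity
\begin{equation}\label{eq:front}
\lambda G^\TT Gs_k+\beta(s_k-s_{k-1})=\rho(e_k-e_{k+1})+\zeta_k .
\end{equation}
For $0\le k\le T$, define
\[
c_k=-\rho e_{k+1}-Hw_{k+1}-\beta s_k .
\]
By \eqref{eq:front}, $c_k-c_{k-1}=\lambda G^\TT G\,\Pi s_k-\zeta_k$. Thus
\begin{equation}\label{eq:slow}
\|c_k-c_{k-1}\|\le\lambda(J/m)^2\|s_k\|+\|\zeta_k\|\lesssim\lambda am^{-3/2}\le\varepsilon v .
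\end{equation}

We also need the estimates
\begin{equation}\label{eq:size}
\lambda\|Gs_k\|^2\lesssim1,\qquad\lambda\|Gw_{k+1}\|^2\lesssim T,\qquad
\|c_k+\rho\Pi^\perp e_1\|^2\lesssim T+\lambda/m .
\end{equation}
The first follows from the bound on $\psi_k$. That bound also shows that the entries of $Gw_{k+1}$ are $O(a)$ and vanish for $j>k$, which proves the second.

For the third, let $Z=\sum_{i=1}^k\zeta_i$. Its entries are $O(\lambda a/m)$ and vanish for $j>k$. Summing \eqref{eq:front} gives
\begin{gather}
Z=\lambda G^\TT Gw_{k+1}+\beta s_k-\rho(e_1-e_{k+1}),\label{eq:Z}\\
c_k+\rho\Pi^\perp e_1=-Z-\rho\Pi e_1+\lambda G^\TT G\,\Pi w_{k+1}.\label{eq:cZ}
\end{gather}
For $2m\le j\le k-m$, the entry $w_{k+1}(j)$ equals the constant
\[
\bar w=a\sum_{l=0}^mq^l\big(1-\sigma(l/m)\big)=O(am).
\]
For $2m<j<k-m$ we therefore have $(Gw_{k+1})(j)=-(\beta/\lambda)\bar w$ and $s_k(j)=0$. For these $j$, \eqref{eq:Z} gives $Z(j)=(\beta^2/\lambda)\bar w=O(1)$. Only $O(m)$ indices $j\le k$ lie outside this range. Consequently,
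\[
\|Z\|^2\lesssim T+\frac\lambda m,\qquad
\|\lambda G^\TT G\,\Pi w_{k+1}\|^2\le\frac{\lambda^2J^2}{m^2}\|Gw_{k+1}\|^2\lesssim\frac{\lambda^2a^2}m+T\beta^2a^2\le\frac\lambda m+T .
\]
Together with \eqref{eq:mass} and \eqref{eq:cZ}, these prove \eqref{eq:size}.

\emph{Step 3: The instance.}
Work in $\RR\times\RR^n$, and call the extra basis vector $e_0$. With $\nu=\sqrt{\varepsilon/T}$, set
\begin{gather*}
A=\operatorname{diag}\big(\nu,\sqrt\lambda\,G\Pi^\perp\big),\qquad y=(\nu v,0),\\
x_k=(kv,w_k),\qquad d_k=(v,s_k),\qquad g_k=\big(-(\beta+k\nu^2)v,\;c_k\big).
\end{gather*}
Then $\|A\|^2\le\Lambda$ and $A^\TT A=\operatorname{diag}(\nu^2,H)$. The vector $A^\TT y$ is a nonzero multiple of $e_0$. For $0\le k\le T$,
\begin{equation}\label{eq:rk}
\nabla h(x_{k+1})+g_k+\beta d_k=(0,-\rho e_{k+1}).
\end{equation}
By Step~2, we can fix $\varepsilon$ so small that $\|s_k\|\le v$ and $\|g_k-g_{k-1}\|\le v/24$.

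Put $p=(0,\rho\Pi^\perp e_1)$, $\hat g_k=g_k+p$, and $f_k=\sum_{i<k}\ip{\hat g_i}{d_i}$. Since $\|d_k\|\le2v$ and $\|x_i-x_j\|\ge v|i-j|$, we have for $0\le i,j\le T$
\[
\|\hat g_i-\hat g_j\|\le\tfrac1{24}\|x_i-x_j\|,\qquad
|f_i-f_j-\ip{\hat g_j}{x_i-x_j}|\le\tfrac1{12}\|x_i-x_j\|^2 .
\]
We extend these data by the convex-envelope formula of Azagra et al.\ \cite{alm}, and include the verification. Let
\[
U_k^\pm(x)=f_k+\ip{\hat g_k}{x-x_k}\pm\tfrac14\|x-x_k\|^2 .
\]
With $R^2=\|x-x_i\|^2+\|x-x_j\|^2\ge\frac12\|x_i-x_j\|^2$, we get
\[
U_i^+(x)-U_j^-(x)\ge\Big(\frac14-\frac16-\frac{\sqrt2}{24}\Big)R^2\ge0 .
\]
Let $\Psi$ be the biconjugate of $\min_kU_k^++\frac14\|\cdot\|^2$. The conjugate of this minimum is a maximum of quadratics with Hessian $I$, so it is $1$-strongly convex. Thus $\Psi$ is convex with a $1$-Lipschitz gradient. By cocoercivity, $\hat f=\Psi-\frac14\|\cdot\|^2$ has a $\frac12$-Lipschitz gradient.

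Each $U_k^-+\frac14\|\cdot\|^2$ is an affine minorant of that minimum, so $U_k^-\le\hat f\le U_k^+$. It follows that $\hat f(x_k)=f_k$ and $\nabla\hat f(x_k)=\hat g_k$. With
\[
f_{\min}=\min_k\inf U_k^+=\min_k\big(f_k-\|\hat g_k\|^2\big),
\]
the function $f_{\min}+\frac14\|\cdot\|^2$ is another convex minorant. Hence $\hat f\ge f_{\min}$.

Let $\mathcal B$ be a closed ball containing all the $x_k$, and define
\[
f(x)=\hat f(x)-\ip px+\tfrac14\dist(x,\mathcal B)^2 .
\]
This function is bounded below and has a $1$-Lipschitz gradient. It satisfies $f(0)=0$ and $\nabla f(x_k)=g_k$.

GKSM generates the prescribed points. Indeed, suppose that it has reached $x_k$ with $\cV_k=\spn\{e_0,\dots,e_k\}$, as it does for $k=0$. The point $x_{k+1}$ lies in $\cV_k$. By \eqref{eq:rk}, the model gradient there is orthogonal to $\cV_k$. So $x_{k+1}$ is the unique solution of \eqref{eq:step}, and the residual adds $e_{k+1}$ to the subspace.

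\emph{Step 4: The initial gap.}
Taking the inner product of \eqref{eq:rk} with $d_k$ gives
\[
-\ip{g_k}{d_k}=h(x_{k+1})-h(x_k)+\tfrac12\|Ad_k\|^2+\beta\|d_k\|^2 .
\]
By \eqref{eq:size} and $\|d_k\|\le2v$, the last two terms are $O(1)$, and $h(x_k)\lesssim T$. By \eqref{eq:high} and \eqref{eq:size}, $|\ip p{x_k}|\lesssim\sqrt{mT}$. Hence $f_k\ge-O(T+m)$. Also $\|\hat g_k\|^2\lesssim\beta+T+\lambda/m$, so $f_{\min}\ge-O(T+\Gamma_\beta)$.

For any point $x=(t,w)$, \eqref{eq:high} gives
\[
h(x)-\ip px\ge\frac\lambda2\|G\Pi^\perp w\|^2-\rho\sqrt m\,\|G\Pi^\perp w\|\ge-\frac{\rho^2m}{2\lambda}\ge-2m .
\]
Thus $\inf F\ge f_{\min}-2m$. Since $F(0)\le1$, we conclude that
\begin{equation}\label{eq:Delta}
\Delta\lesssim T+\Gamma_\beta .
\end{equation}

\emph{Step 5: Stationarity.}
By \eqref{eq:rk},
\[
\nabla F(x_k)=-\big((\beta+\nu^2)v,\;\rho e_{k+1}+\beta s_k+Hs_k\big).
\]
Since $\Pi H=H\Pi=0$ and $\nu\le1$, Lemma~\ref{lem:gap}(d) gives
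\[
\delta(x_k)\ge\frac\beta4+\frac12\|\rho\Pi e_{k+1}+\beta\Pi s_k\|^2 .
\]
Because $\|\beta s_k\|^2\le\beta$, this implies $\rho^2\|\Pi e_{k+1}\|^2\le8\delta(x_k)$. By \eqref{eq:mass} and \eqref{eq:scales},
\[
\delta(x_k)\ge\frac{\rho^2}{64m}\gtrsim\Gamma_\beta .
\]
Together with \eqref{eq:Delta}, this proves \eqref{eq:low1}. It also shows that $\Delta\ge\delta(x_0)>0$.

The first block of $\nabla F(x_k)$ has magnitude at least $\sqrt\beta$. The second block equals $-\rho e_1$ for $k=0$. For $k\ge1$ it equals $-\rho e_k-\beta s_{k-1}+c_k-c_{k-1}$. Hence $\rho\le\|\nabla F(x_k)\|+2\sqrt\beta\le3\|\nabla F(x_k)\|$. Since $\rho^2\asymp\Lambda$, \eqref{eq:Delta} proves \eqref{eq:low2}.

It remains to treat $\beta^2>\lambda$, in which case $\Gamma_\beta\asymp\beta$. Keep only the coordinate $e_0$ in Steps~3--5, with $p=0$ and $\varepsilon=1/24$. The residuals are then zero, and the subspace is the whole one-dimensional space. The same arguments give $\Delta\lesssim T+\beta$ and $\delta(x_k)\ge\beta/4$, which proves \eqref{eq:low1}.

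\section{Proof of Proposition~\ref{prop}}

We use the following result of Carmon et al.\ \cite[Lemmas~2 and~3, with $r=1$]{lb}. There is a function $\Upsilon:\RR\to[0,\infty)$ with $\Upsilon(0)\le10$, $\Upsilon'(0)=0$, and an $L_0$-Lipschitz derivative, where $L_0\ge4$ is a numerical constant. For $0<\alpha\le1$, the function
\[
\bar F(x)=\frac{\sqrt\alpha}2(x_1-1)^2+\frac12\sum_{i=1}^n(x_{i+1}-x_i)^2+\alpha\sum_{i=1}^n\Upsilon(x_i),\qquad x\in\RR^{n+1},
\]
satisfies $\|\nabla\bar F(x)\|>\alpha^{3/4}/4$ whenever $x_n=x_{n+1}=0$. Subscripts denote coordinates here.

After scaling the objective, we may assume $\Lambda=4$. Take $\alpha=4/(L_0\kappa)$, so that $L=L_0\alpha$. Let $m=\lceil\sqrt\kappa\rceil$ and $n=T+m+2$. The first two terms of $\bar F$ define a real pair $(A,y)$ with $\|A\|^2\le4$. The last term, evaluated at $\Re x$, defines $f$. Then $\|\nabla F(x)\|\ge\|\nabla\bar F(\Re x)\|$ and $\Delta\le\sqrt\alpha/2+10\alpha n$.

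The vector $A^\HT y$ is supported on the first coordinate, $A^\HT A$ is tridiagonal, and $\nabla f$ does not enlarge supports. So the output $x$ is supported on the first $T+1$ coordinates. The point $\hat x$ of Lemma~\ref{lem:gap}(d) is then supported on the first $T+m+1=n-1$ coordinates. Consequently,
\[
50L_0\alpha\,\delta(x)\ge\|\nabla F(\hat x)\|^2\ge\alpha^{3/2}/16 .
\]
We also have $\Delta>0$, because $\nabla F(0)\ne0$. It follows that $\delta(x)/\Delta\gtrsim1/(1+n\sqrt\alpha)\gtrsim\sqrt\kappa/(T+\sqrt\kappa)$.

\end{document}
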